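# When Do the NESS Test and the Halpern–Pearl Definition Agree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern (2008) gave sufficient conditions for his causal NESS test and the Halpern–Pearl (HP) definition of causality to agree. Here, conditions on the causal network are given that are both necessary and sufficient for agreement, whatever the structural equations. It is shown that NESS causes are always HP causes exactly if the network avoids two patterns of paths. For models with enough contexts, the variables at which the two definitions are always equivalent are characterized as well. Both criteria can be checked in polynomial time. In addition, Halpern's conditions for an HP cause to be a NESS cause are shown to be insufficient as stated, and are repaired.

## 1 Introduction

Lawyers and computer scientists have arrived at different accounts of what it is for one event to cause another. According to the NESS test (Hart and Honoré 1985; Wright 1985), a cause is a necessary element of a set of actual events that is sufficient for the outcome. According to Halpern and Pearl (2005), a cause is an event on which the outcome depends under a suitable contingency. Suppose that two factories each discharge enough waste to kill the fish in a river. The NESS test calls the first discharge a cause because it was sufficient by itself. The HP definition does so because, had the second factory been idle, the death of the fish would have depended on it.

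Halpern (2008) formalized the NESS test in causal models and showed that the two accounts can disagree. He then gave conditions SH1–4 for a NESS cause to be an HP cause (his Theorem 5.4), and conditions SN1–3 for the converse (his Theorem 5.5). These conditions are offered only as sufficient. They refer to a particular witness, and they quantify over exponentially many interventions. They leave open which causal structures make the two accounts agree.

This paper answers that question, one direction at a time. For the first direction, I identify two patterns of paths, *leaks* and *detours*. NESS causes are HP causes in all models over a network if and only if the network has neither (Theorem 4.2). Nothing is assumed about the equations or the contexts, and the criterion covers cases where SH1–4 fail for every witness.

For the second direction, I first show that SN1–3 do not suffice, using a model with four binary variables, and I give a repair. I then consider models in which the contexts set the inputs freely and no value is unattainable. For these models I characterize the variables at which HP causes are always NESS causes with respect to some set of contexts. At exactly these variables, the two definitions are equivalent (Theorem 5.4).

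The closest later work is as follows. Beckers (2021a) proposed another formalization of Wright's test, and gave an example of a but-for cause that fails Halpern's. Beckers (2021b) showed that the *modified* HP definition of Halpern (2015) is equivalent to a definition based on a different notion of sufficiency. Du and Chen (2026) relate the modified definition to the NESS test in monotone models. For the HP definition considered here, Caltais, Lopuhaä-Zwakenberg, and Stoelinga (2026) study fault trees, which are Boolean models built from AND and OR gates. They show that the members of a minimal cut set that has occurred are causes, with a converse for trees and for disjunctive normal forms. Eiter and Lukasiewicz (2002b) use the shape of the network to find tractable cases of the original HP definition. To my knowledge, no earlier work characterizes the networks on which either of Halpern's implications holds.

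## 2 Causal Models

A *network* $N$ consists of a finite acyclic directed graph on a set $\mathcal V$ of endogenous variables, a subset of $\mathcal V$ whose members are called *inputs*, and an *effect variable* $Y$. A *causal model over $N$* has a set of contexts (settings of the exogenous variables), and gives each variable a finite nonempty range and a structural equation. The equation determines the variable's value from the values of its parents and, if the variable is an input, from the context. Inputs may have parents, and an equation may ignore some of its arguments.

An *intervention* $\vec W\leftarrow\vec w$ replaces the equations for $\vec W$ by constants. A context and an intervention together determine a *world*, that is, a value for each variable.

Throughout, $u$ is the actual context, and $x$ and $y$ are the actual values of $X$ and $Y$. To *freeze* a variable is to set it to its actual value. A variable *deviates* in a world if it does not have its actual value there. I often use the following observation: if a deviating variable is not intervened on, then it has a deviating parent, unless it is an input and the context differs from $u$.

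Paths are directed and may have length 0, so each variable is its own ancestor. A *route* is a path from an input to $Y$. When a candidate cause $X$ is understood, a *bypass* is a route that avoids $X$.

The effect is always $Y=y$. A Boolean combination $\varphi$ of events can be handled by adding a variable $Y$ that records the truth value of $\varphi$. Interventions on non-ancestors of $Y$ never affect $Y$, so I assume that every variable is an ancestor of $Y$.

## 3 Two Definitions of Actual Cause

### 3.1 The HP definition

**Definition 3.1** (Halpern and Pearl 2005). $\vec X=\vec x$ is an *HP cause* of $Y=y$ if the following conditions hold.

- **AC1.** $\vec X=\vec x$ and $Y=y$ hold in context $u$.
- **AC2.** There are a set $\vec W$ disjoint from $\vec X$ and settings $\vec w$ and $\vec x'$ such that, in context $u$:
  - (a) $Y\ne y$ under $\vec X\leftarrow\vec x',\ \vec W\leftarrow\vec w$;
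  - (b) $Y=y$ under every intervention that freezes $\vec X$, sets a subset of $\vec W$ according to $\vec w$, and freezes a subset of $\vec Z=\mathcal V-\vec W$.
- **AC3.** No proper subset of $\vec X$ satisfies AC1 and AC2.

The triple $(\vec W,\vec w,\vec x')$ is a *witness*.

In AC2(b), a variable that $\vec w$ changes may be set or left alone, but it is never frozen. This has some surprising consequences. Proposition 3.5 of Halpern (2008) asserts that a conjunction of two or more events cannot be an HP cause if its variables are unaffected by the other variables. The next example shows that it can.

**Example 3.2.** Let $X_1$, $X_2$, and $A$ be binary inputs without parents, all actually 0. Let $C$ have range $\{0,1,2\}$ and equation $C=A$. The binary variable $Y$ is given by the following table.

| $(A,C)$ | $Y=1$ |
|---|---|
| $(0,0)$ or $(0,2)$ | never |
| $(1,0)$ or $(0,1)$ | always |
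| $(1,1)$ | iff $X_1+X_2=1$ |
| $(1,2)$ | iff $X_1+X_2=2$ |

Then $X_1=0\wedge X_2=0$ satisfies AC2 for $Y=0$, with $\vec W=(A,C)$, $\vec w=(1,2)$, and $\vec x'=(1,1)$.

A witness for $X_1=0$ alone must make $(A,C,X_2)$ either $(1,1,0)$ or $(1,2,1)$. In the first case $A\in\vec W$. If $C\in\vec W$, then setting only $C$ violates AC2(b). If $C\notin\vec W$, then setting $A$ and freezing $C$ violates it. In the second case $A,C,X_2\in\vec W$, and setting only $A$ and $X_2$ violates AC2(b). By symmetry, $X_2=0$ has no witness either, so the conjunction is an HP cause. ∎

### 3.2 The causal NESS test

Let $U$ be a set of contexts. A set $S$ of variables is *strongly sufficient* with respect to $U$ if $Y=y$ holds in every context in $U$ whenever a superset of $S$ is frozen.

**Definition 3.3** (Halpern 2008). $X=x$ is a *NESS cause* of $Y=y$ with respect to $U$ if there is a strongly sufficient set $S$ such that $S-\{X\}$ is not strongly sufficient.

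I have identified a set of actual events with the set of its variables. Halpern also allows conjunctions, but proves that his minimality condition rules them out. His basic test takes $U$ to be the set of all contexts. His result on HP causes uses a set of the form $\{u,u'\}$.

It is convenient to work with the variables that are not frozen. For $D\subseteq\mathcal V$, let $s_{D,u'}$ be the world obtained in context $u'$ by freezing $\mathcal V-D$. Call $D$ a *failure set* for $U$ if $s_{D,u'}(Y)\neq y$ for some $u'\in U$. It is *minimal* if no proper subset is a failure set.

**Lemma 3.4.** *(a) $X=x$ is a NESS cause with respect to $U$ iff $X$ belongs to a minimal failure set for $U$. (b) Every member of a minimal failure set $D$ lies on a route contained in $D$.*

Part (a) is the familiar duality between a family of sets and its hitting sets. Künnemann (2017) and Du and Chen (2026) apply it to other notions of cause.

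## 4 From NESS Causes to HP Causes

Suppose that an agency approves a merger ($Y=1$) if its reviewer recommends it ($C=1$), or if both the minister ($A=1$) and the union ($X=1$) support it. The reviewer follows the minister, so $C=A$. In fact nobody supports the merger, and it is not approved.

The union's opposition is a NESS cause of this outcome, since $\{X,A,Y\}$ is a minimal failure set. It is not an HP cause. The union matters only under the contingency $A=1$, and that change by itself brings about approval through the reviewer, contrary to AC2(b). The NESS test may keep the reviewer frozen throughout, while the HP definition may not.

Disagreement can also arise if the context acts between $X$ and $Y$, since $X$ may then influence $Y$ in other contexts but not in the actual one. The following definition describes these two situations.

**Definition 4.1.** $X$ has a *leak* if an input comes after $X$ on some route. $X$ has a *detour* if there are a route $\pi$ through $X$, a bypass $\beta$, and a variable $P$ on $\beta$ such that:

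- **DT1.** $P$ has a child that comes after $X$ on $\pi$.
- **DT2.** Some variable that comes after $P$ on $\beta$ is not on $\pi$.

**Theorem 4.2.** *Let $\mathcal X$ be a set of variables of $N$, each of which is an input or has all its ancestors in $\mathcal X$. The following are equivalent.*

1. *No variable in $\mathcal X$ has a leak or a detour.*
2. *For every model over $N$, context $u$, set $U$ of contexts, and $X\in\mathcal X$, if $X=x$ is a NESS cause of $Y=y$ with respect to $U$, then it is an HP cause of $Y=y$.*
3. *Statement 2 holds for models with two contexts and at most four values per variable, with $U$ the set of all contexts.*

Taking $\mathcal X=\mathcal V$ characterizes the networks on which every NESS cause is an HP cause. Taking $\mathcal X=\{X\}$ gives an exact criterion for a single input.

In the merger example, $\pi=(X,Y)$, $\beta=(A,C,Y)$, and $P=A$ form a detour. Halpern's example of a NESS cause that is not an HP cause (his Example 3.4) also has one, with $\pi=(A,C_1,\mathit{WIN})$, $\beta=(A,C_2,\mathit{WIN})$, and $P=A$.

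By contrast, consider the standard network for preemption, in which Suzy and Billy throw rocks at a bottle. Its routes are $(ST,SH,BS)$, $(ST,SH,BH,BS)$, and $(BT,BH,BS)$. It has no leaks or detours, so NESS causes are HP causes however its ranges and equations are chosen.

The theorem also applies where SH1–4 do not.

**Example 4.3.** Let $X$ and $A$ be binary inputs, set freely by the context and actually 0. Let $C_1=C_2=A$, let $B=C_1+C_2$, and let $Y=1$ iff $B+X\ge2$. The minimal failure sets are $\{A,C_1,C_2,B,Y\}$ and $\{X,A,C_i,B,Y\}$ for $i=1,2$. So $X=0$ is a NESS cause of $Y=0$, and the only choices of $S$ are $\{X,C_1\}$ and $\{X,C_2\}$.

Condition SH4 requires that, with $X$ frozen, no intervention outside $S$ make a variable in $S$ deviate. It fails for both choices, because of $A\leftarrow1$. But $X$ has no leak or detour, so $X=0$ is an HP cause. ∎

## 5 From HP Causes to NESS Causes

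Let $(\vec W,\vec w,x')$ be a witness for $X=x$. Split $\vec W$ into $\vec W_0$ and $\vec W_1$, where $\vec w$ gives the variables in $\vec W_0$ their actual values. Halpern's Theorem 5.5 asserts that $X=x$ is a NESS cause with respect to $\{u,u'\}$ under the following conditions.

- **SN1.** In $u'$, with $\vec W_0$ frozen, $X=x'$ and $\vec W_1=\vec w$.
- **SN2.** In $u'$, with $X$ and $\vec W_0$ frozen, $\vec W_1=\vec w$ under all interventions on other variables in $\vec Z$.
- **SN3.** Under every intervention that sets at least $X$ and $\vec W$, the event $Y=y$ has the same truth value in $u$ and $u'$.

I have taken the strongest reading of SN3. Even so, the conditions do not suffice.

**Example 5.1.** Let $X$ and $A$ be binary inputs, both 0 in $u$ and both 1 in $u'$. Let $C=A$ and $Y=A\wedge(X\vee\neg C)$.

Then $X=0$ is an HP cause of $Y=0$, with $\vec W=(A,C)$, $\vec w=(1,1)$, and $x'=1$. Indeed, the pairs $(A,C)$ that arise in AC2(b) are $(0,0)$, $(0,1)$, and $(1,1)$, and each gives $Y=0$ when $X=0$. Conditions SN1–3 hold with $\vec W_0=\emptyset$.

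However, every failure set contains $\{A,Y\}$, and if there is any failure set then $\{A,Y\}$ is one. So $X=0$ is not a NESS cause with respect to any set of contexts. ∎

The difficulty is that the NESS test may freeze $C$, while AC2(b) may not. It can be removed by replacing SN2 with the following condition.

- **SN2′.** For every partition of $\vec W_1$ into $\vec A$ and $\vec B$, and with $X$, $\vec W_0$, and any subset of $\vec Z$ frozen: (i) in $u'$, freezing $\vec B$ gives $\vec A=\vec w$; (ii) in $u$, setting $\vec A\leftarrow\vec w$ leaves $\vec B$ at its actual value.

This follows from SN1 in the common case where the variables in $\vec W_1$ have no parents.

**Proposition 5.2.** *If a witness for $X=x$ satisfies SN1, SN2′, and SN3, then $X=x$ is a NESS cause of $Y=y$ with respect to $\{u,u'\}$.*

I now turn to conditions on the network. Some assumption about contexts is unavoidable, since a model with one context has no NESS causes at all. Call a network *standard* if its inputs are exactly its variables without parents. (Beckers (2021b) makes a similar restriction.) Call a model over a standard network *full* if every setting of the inputs arises in some context, and every value of every variable arises in some context.

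Let $\pi$ be a path from $X$ to $Y$. A *tributary* of $\pi$ is a variable that is not on $\pi$ and has a child lying both on $\pi$ and on a bypass.

**Definition 5.3.** $X$ is *separated* if the following hold for every path $\pi$ from $X$ to $Y$.

- **SP1.** No tributary of $\pi$ has a common ancestor with $X$.
- **SP2.** No two distinct tributaries of $\pi$ have a common ancestor.
- **SP3.** No ancestor of a tributary of $\pi$ has more than one parent.

Intuitively, SP1 and SP2 ensure that a single context can reproduce an HP contingency. SP3 ensures that freezing variables cannot give a tributary a value that AC2(b) never examined. The example of Beckers (2021a) mentioned in the introduction violates SP1.

**Theorem 5.4.** *Let $X$ be any variable of a standard network $N$. The following are equivalent.*

1. *$X$ is separated.*
2. *In every full model over $N$ and every context, $X=x$ is an HP cause of $Y=y$ iff it is a NESS cause of $Y=y$ with respect to some set of contexts.*
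3. *The "only if" part of statement 2 holds for full models with at most four values per variable.*

*When these hold, the set of contexts can be taken to have the form $\{u,u'\}$.*

The criteria in Theorems 4.2 and 5.4 can be checked in polynomial time. A violation is specified by a bounded number of variables, together with paths that must visit some of them and avoid others. In an acyclic graph, the existence of such paths is a matter of reachability.

For the two definitions to give exactly the same causes, conjunctive HP causes must also be excluded. Example 3.2 shows that this needs an argument. Call $N$ a *tree* if every variable other than $Y$ has exactly one child.

**Theorem 5.5.** *Let $N$ be a standard network.*

*(a) If $N$ is a tree, then in every model over $N$, every HP cause is a single conjunct.*

*(b) The HP causes coincide with the events that are NESS causes with respect to some set of contexts, in all full models over $N$ and all contexts, iff $N$ is a tree in which at most one variable has more than one parent.*

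*(c) In a full binary model over any tree, the HP causes coincide with the NESS causes with respect to all contexts.*

Part (c) parallels the result of Caltais et al. (2026) for tree-shaped fault trees, but allows arbitrary Boolean equations.

## 6 Discussion

The two directions of Halpern's comparison behave quite differently. NESS causes are HP causes on a large class of networks, including the standard one for preemption. The converse is guaranteed for all variables only on very simple trees. Where it holds more widely, this is because of the equations or the ranges.

Three limits of the results should be noted. First, the criteria concern all models over a network. A particular model may show agreement, and may satisfy SH1–4, despite a detour. Second, for a variable that is not an input, Theorem 4.2 is exact for that variable together with its ancestors. I have not characterized the first implication for such a variable alone. Third, the counterexamples use up to four values, and Theorem 5.5(c) shows that the exact class is larger for binary models. Determining that class remains open. So does extending the comparison to models with a normality ranking, which Halpern also set aside in comparing the two definitions.

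## A Appendix: Proofs

In the models constructed below, all actual values are 0 (or tuples of zeros), and any variable not mentioned has range $\{0\}$.

### Proof of Lemma 3.4

(a) By definition, $S$ is strongly sufficient iff it meets every failure set. Suppose that $S$ is strongly sufficient and $S-\{X\}$ is not. Then some failure set, and hence some minimal one, misses $S-\{X\}$. It meets $S$, so it contains $X$.

Conversely, suppose that $X$ is in a minimal failure set $D$. Then $S=(\mathcal V-D)\cup\{X\}$ meets every failure set, while $S-\{X\}$ misses $D$.

(b) Choose $u'\in U$ with $s_{D,u'}(Y)\ne y$. Every variable in $D$ deviates in this world, since otherwise freezing it would change nothing. Tracing deviating parents backward gives a path in $D$ from an input to that variable. Moreover, $Y\in D$, and a variable with no path to $Y$ in $D$ could be frozen without changing $Y$. ∎

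### Proof of Theorem 4.2

Call a proper ancestor of $X$ a *gateway* of $X$ if it lies on a bypass and on every path from an input to $X$. The main step is the following lemma.

**Lemma A.1.** *Suppose that $X$ has no leak or detour, and that for each gateway $Q$ of $X$ there is only one path that starts at an input and ends at $Q$. If $X=x$ is a NESS cause with respect to some $U$, then it is an HP cause.*

**Proof.** Let $D$ be a minimal failure set containing $X$, and choose $u'\in U$ such that $s=s_{D,u'}$ has $s(Y)\neq y$. If $X=Y$, then $(\emptyset,\emptyset,s(Y))$ is a witness. So assume that $X\ne Y$, and define the following sets.

- $R$ consists of the variables reachable from $X$ by a path of positive length in $D$.
- $T_0$ consists of the variables in $D-R-\{X\}$ that have a child in $R$.
- $K$ consists of the variables that occur, other than in first position, on a path from $T_0$ to $Y$ that avoids $X$.
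- $H=R\cup K$, $\ T=T_0-K$, and $O=D-H-T-\{X\}$.

By Lemma 3.4(b), $Y\in R$. Every variable in $H\cup T_0$ has a path to $Y$ that avoids $X$.

*Claim 1. $H\subseteq D$, no variable in $H$ is an input, and no variable in $H$ has a parent in $O$.*

A variable in $R$ comes after $X$ on a route, so it is not an input. Its parents in $D$ lie in $R\cup\{X\}\cup T_0$, and $T_0\subseteq T\cup K$.

Now let $Q\in K-R$. Then $Q$ comes after some $P\in T_0$ on a path from $P$ to $Y$ that avoids $X$. Prefix to this path a path in $D$ from an input to $P$. The prefix avoids $X$ because $P\notin R\cup\{X\}$, so the result is a bypass $\beta$. Let $\rho$ be a path in $D$ from $X$ to $Y$ through a child of $P$ in $R$.

For every path $\alpha$ from an input to $X$, the route $\alpha\rho$ must contain $Q$, since otherwise $\alpha\rho$, $\beta$, and $P$ form a detour. As $Q\notin R\cup\{X\}$, it lies on $\alpha$. Thus $Q$ is a gateway, and choosing $\alpha$ in $D$ shows that $Q\in D$.

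By hypothesis, the only path from an input to $Q$ is then the initial part of $\beta$, which has positive length. So $Q$ is not an input. Every variable in $D$ is reachable from an input, so the only parent of $Q$ in $D$ is its predecessor on $\beta$. That predecessor is $P$ or is in $K$. This proves Claim 1.

*Claim 2. If a path in $D$ ends at $P\in T$, then all its earlier variables are in $O$.*

An earlier variable in $R\cup\{X\}$ would put $P$ in $R$. So the path avoids $X$, and an earlier variable in $T\cup K$ would put $P$ in $K$. This proves Claim 2.

Let $\vec W=(\mathcal V-D)\cup T$, let $\vec w$ be its value in $s$, and let $x'=s(X)$. I show that this is a witness.

For AC2(a), Claim 1 says that the equations for $H$ do not involve the context, and that all parents of variables in $H$ lie in $H\cup\vec W\cup\{X\}$. By induction along the graph, the variables in $H$ take their values in $s$ under $X\leftarrow x',\ \vec W\leftarrow\vec w$ in context $u$. In particular, $Y\ne y$.

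An intervention in AC2(b) freezes $X$, sets some $T'\subseteq T$ according to $s$, and freezes some variables outside $T$. Let $r$ be the resulting world in context $u$.

*Claim 3. A variable that deviates in $r$ and has a path to $Y$ avoiding $X$ is in $T'\cup K$.*

Tracing deviating parents backward leads to a variable in $T'$. The path traced avoids $X$, since $X$ does not deviate. Claim 3 now follows from the definition of $K$.

It remains to reproduce $r(Y)$ in context $u'$ by freezing alone. Let
$$D'=O\cup T'\cup\{Q\in H: Q\text{ deviates in }r\},\qquad r'=s_{D',u'}.$$
Then $D'\subseteq D-\{X\}$, so $r'(Y)=y$ by the minimality of $D$.

By Claim 2, the variables that have a path in $D$ to $T'$ are unfrozen in both $s$ and $r'$. Their remaining parents lie outside $D$ and are frozen in both. Hence $r'$ agrees with $s$, and so with $r$, on $T'$.

I now show by induction along the graph that $r'$ and $r$ agree on $H$. If $Q\in H$ does not deviate in $r$, then it is frozen in $r'$, and we are done. Otherwise $Q$ obeys its equation in both worlds. It is not an input, so it suffices to compare its parents.

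- Parents in $H$ agree by the induction hypothesis.
- Parents in $T'$ agree by the previous paragraph, and $X$ is frozen in both worlds.
- By Claim 1, any other parent is in $T-T'$ or in $\mathcal V-D$, so it is frozen in $r'$. It has a path to $Y$ through $Q$ that avoids $X$, and it is not in $T'\cup K$. By Claim 3, it has its actual value in $r$ too.

Thus $r(Y)=r'(Y)=y$, which proves AC2(b). AC1 and AC3 are immediate. ∎

**Statement 1 implies statement 2.** It suffices to check the hypothesis on gateways in Lemma A.1. An input has no gateways. So suppose that all ancestors of $X$ are in $\mathcal X$, and that there are distinct paths $\alpha_1$ and $\alpha_2$ from inputs to a gateway $Q$.

Distinct paths in an acyclic graph have distinct sets of variables, so we may assume that some $X'$ lies on $\alpha_1$ but not on $\alpha_2$. Let $\gamma$ be a path from $Q$ to $Y$ avoiding $X$, and let $\delta$ be one passing through $X$. The route $\alpha_1\gamma$ passes through $X'$, and the route $\alpha_2\delta$ avoids it. The successor of $Q$ on $\gamma$ comes after $X'$ on the first route. The variable $X$ comes after $Q$ on the second route and is not on the first. So $X'$ has a detour, with $P=Q$. This is a contradiction, since $X'\in\mathcal X$.

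**Statement 2 implies statement 3.** This is immediate.

**Statement 3 implies statement 1.** I use two contexts, 0 and 1, where 0 is the actual one.

Suppose that an input $J$ comes after $X$ on a route $\pi$. Make the variables on $\pi$ binary. The first equals the context and each of the others copies its predecessor, except that $J$ is the conjunction of its predecessor and the context. The variables on $\pi$ form a minimal failure set, so $X=0$ is a NESS cause. In context 0, $X$ has no effect on $Y$ under any intervention, so $X=0$ is not an HP cause.

Suppose instead that $\pi$, $\beta$, and $P$ form a detour. Let $J$ be the child in DT1, let $C$ be the variable in DT2, and let $\beta_P$ be the part of $\beta$ up to and including $P$. Give each variable on $\pi$ a bit $a$ and each variable on $\beta$ a bit $b$, so that a variable on both has four values. On each of the two routes, the first bit equals the context and each later bit copies the preceding one. The one exception is that $a(J)$ is the conjunction of the preceding $a$-bit and $b(P)$. The value of $Y$ is the disjunction of the two bits computed for it.

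The failure sets are the sets that contain $\beta$ or contain $\pi\cup\beta_P$. Since $C\notin\pi\cup\beta_P$, the set $\pi\cup\beta_P$ is minimal. So $X=0$ is a NESS cause.

Suppose that $X=0$ had a witness $(\vec W,\vec w,x')$. Clearly $Y\notin\vec W$. Compare the two worlds in which $\vec W\leftarrow\vec w$ and $X$ is set to $x'$ or to 0. They must differ on $Y$. They have the same $b$-bits, since $\beta$ avoids $X$. If $b(P)=0$, they also have the same $a$-bits from $J$ onward, which is impossible. So $b(P)=1$.

In context 0, this requires a variable $Q\in\vec W$ on $\beta_P$ whose $b$-bit is 1 in $\vec w$. Freezing $X$ and setting only $Q$ then gives $Y=1$ along $\beta$, contrary to AC2(b). ∎

### Proof of Proposition 5.2

By AC2(a), SN3, and SN1, freezing $\vec W_0$ in $u'$ gives $Y\neq y$. So $\vec W_0$ is not strongly sufficient.

It remains to show that $\vec W_0\cup\{X\}$ is strongly sufficient. Freezing changes nothing in $u$. In $u'$, suppose that we freeze $X$, $\vec W_0$, a set $\vec B\subseteq\vec W_1$, and a subset of $\vec Z$. Let $\vec A=\vec W_1-\vec B$. By SN2′(i), also setting $\vec A\leftarrow\vec w$ changes nothing. By SN3, we may then pass to context $u$ without changing the truth value of $Y=y$. By SN2′(ii), we may then unfreeze $\vec B$. What remains is an intervention of the kind in AC2(b), so $Y=y$. ∎

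### Proof of Theorem 5.4

**Statement 1 implies statement 2.** A standard network has no leaks.

Suppose first that there is no bypass. Then $X$ has no detours or gateways, so Lemma A.1 shows that a NESS cause is an HP cause. Conversely, if $X=x$ is an HP cause, then the range of $Y$ has a value other than $y$. By fullness, this value arises in some context $u'$, so there is a failure set for $\{u,u'\}$. A minimal one contains a route, and hence contains $X$.

Now suppose that there is a bypass. Fix a path $\pi$ from $X$ to $Y$, with tributaries $P_1,\dots,P_k$. The variables on $\pi$ that lie on bypasses form a final segment $L$, which contains $Y$ but not $X$. Let $E$ be the variable just before $L$ on $\pi$. Since $E$ is on no bypass, every path from an input to $E$ passes through $X$.

No edge from a variable on $\pi$ to a variable $J\in L$ skips part of $\pi$. Otherwise the predecessor of $J$ on $\pi$ would be a tributary of the shortened path and a descendant of $X$, contrary to SP1. So the parents of variables in $L$ lie in $L\cup\{E,P_1,\dots,P_k\}$.

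The ancestor sets of $E,P_1,\dots,P_k$ are pairwise disjoint. For two tributaries, this is SP2. For $E$ and a tributary, it follows from SP1, since each input that is an ancestor of $E$ is an ancestor of $X$. By SP1 and acyclicity, these sets are also disjoint from $L$. Together with $L$ they therefore partition $\mathcal V$, and the only edges between parts go from $E$ or some $P_i$ into $L$. It follows that:

- every path from $X$ to $Y$ contains all of $L$;
- no bypass contains an ancestor of $E$;
- by SP3, the ancestors of $P_i$ form a chain $\Gamma_i$ that starts at an input.

By the second fact, $X$ has no gateway. A variable $P$ on a bypass that satisfies DT1 is in $L$ or is some $P_i$. All variables after it on the bypass are then in $L$, so DT2 fails by the first fact. By Lemma A.1, if $X=x$ is a NESS cause then it is an HP cause.

Conversely, let $(\vec W,\vec w,x')$ be a witness, and let $t$ be the world in AC2(a). The set $\vec W$ misses $L$, since otherwise it would block every path from $X$ to $Y$, and AC2(a) would contradict AC2(b). By fullness and the disjointness of the ancestor sets, there is a context $u'$ in which $E,P_1,\dots,P_k$ all have their values in $t$. Then $Y=t(Y)\ne y$ in $u'$, so there is a failure set for $\{u,u'\}$. I show that every such failure set contains $X$.

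Suppose that $X\notin D$. In $s_{D,u'}$, the variable $E$ has its actual value. The variable $P_i$ has value $t(P_i)$ if $\Gamma_i\subseteq D$, and has its actual value otherwise.

Now, in context $u$, freeze $X$ and $L-D$, and set according to $\vec w$ those variables of $\vec W$ that lie in chains $\Gamma_i\subseteq D$. This gives $E,P_1,\dots,P_k$ the same values as in $s_{D,u'}$, and hence does the same for $L$. By AC2(b), $s_{D,u'}(Y)=y$. Also $s_{D,u}(Y)=y$, so $D$ is not a failure set. By Lemma 3.4, $X=x$ is a NESS cause with respect to $\{u,u'\}$.

**Statement 2 implies statement 3.** This is immediate.

**Statement 3 implies statement 1.** Suppose that a path $\pi$ violates one of SP1–3. In each case I construct a full model in which $X=0$ is an HP cause of $Y=0$, but $X$ is in no minimal failure set for any $U$. The contexts are all the settings of the inputs.

*Case 1: SP1 fails.* Let $P$ be the tributary, let $J$ be its child on $\pi$ and on a bypass, and let $I$ be an input that is an ancestor of both $P$ and $X$. Choose three paths:

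- $\gamma_1$ goes from $I$ to $X$, and then along $\pi$ to the predecessor $E$ of $J$;
- $\gamma_2$ goes from $I$ to $P$;
- $\gamma_3$ is the part of a bypass through $J$ that precedes $J$. Call its last variable $Q$.

The range of a variable on these paths consists of 0 and each $i$ such that it lies on $\gamma_i$. If it is not an input, it takes value $i$ when its predecessor on $\gamma_i$ has value $i$. Conflicts are resolved in favor of 3, and then of 1. If no $i$ qualifies, it takes value 0. Let $J$ be binary, with $J=1$ iff $Q=3$ or both $E=1$ and $P=2$. Later variables on $\pi$ copy their predecessors.

Giving the first variable of $\gamma_i$ value $i$, and all other inputs value 0, gives all of $\gamma_i$ value $i$. For $i=3$ it also gives $J=1$. So the model is full.

The triple $(\{P\},2,1)$ is a witness. AC2(a) holds because $P$ is not on $\pi$. In AC2(b), no variable takes value 1 or 3.

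If variables are only frozen, then $E=1$ requires $I=1$, while $P=2$ requires $I=2$. So $Y=1$ iff the first variable of $\gamma_3$ has value 3 and nothing is frozen on $\gamma_3$ or on $\pi$ from $J$ onward. Hence $X$ can be removed from any failure set.

In the remaining cases, assume that $\pi$ satisfies SP1. Extend $\pi$ backward to a route $\pi^+$. By SP1, this route contains no ancestor of a tributary. Make its variables binary, each copying its predecessor except as specified below.

*Case 2: SP2 fails.* Let the input $I$ be an ancestor of distinct tributaries $P_1$ and $P_2$. Let $J_1$ and $J_2$ be their children on $\pi$, as in the definition of a tributary, numbered so that $J_1$ is no later than $J_2$. Choose paths from $I$ to $P_1$ and to $P_2$. The variables on them have range $\{0,1,2,3\}$, and each one other than $I$ copies one of its predecessors on these paths.

Modify the equations on $\pi$ in three steps. Conjoin $P_1=1$ to the equation for $J_1$. Then conjoin $P_2=2$ to the equation for $J_2$. Finally, add $P_2=3$ as a disjunct to the resulting equation for $J_2$.

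The model is full. The variables on $\pi^+$ before $J_2$ have value 1 when $I=1$ and the first variable of $\pi^+$ is 1. The remaining variables on $\pi^+$ have value 1 when $I=3$.

The triple $((P_1,P_2),(1,2),1)$ is a witness. AC2(a) is clear. In AC2(b), $X=0$ and the value 3 does not occur, so all of $\pi$ has value 0.

If variables are only frozen, then $P_1=1$ and $P_2=2$ never hold together. So $Y=1$ can arise only from $P_2=3$, and again $X$ can be removed from any failure set.

*Case 3: SP3 fails.* There are then distinct paths $\gamma_1$ and $\gamma_2$ from inputs to some tributary $P$. Number them so that some variable $C$ is on $\gamma_2$ but not on $\gamma_1$. Give each variable on $\gamma_i$ a bit $b_i$, copied along $\gamma_i$. Let $J$ be a child of $P$ after $X$ on $\pi$, let $E$ be its predecessor on $\pi$, and put
$$J=b_1(P)\wedge(E\vee\neg b_2(P)).$$

The model is full, since the initial bits of $\gamma_1$, $\gamma_2$, and $\pi^+$ can be chosen independently. The triple $(\{P\},(1,1),1)$ is a witness. AC2(a) is clear, and in AC2(b) we have $E=0$ and $b_1(P)=b_2(P)$.

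If $D$ is a failure set, then so is $D-\{X,C\}$, using the same context. This is because freezing $X$ and $C$ keeps $b_1(P)=1$ and makes $b_2(P)=0$. So $X$ is in no minimal failure set. ∎

### Proof of Theorem 5.5

**Lemma A.2.** *Suppose that $N$ is a tree and that $\vec X=\vec x$ satisfies AC1 and AC2. Then there are a set $\vec K$ that meets $\vec X$, no member of which is a proper ancestor of another, and a setting $\vec k$ with the following property. In context $u$, $\vec K\leftarrow\vec k$ gives $Y\ne y$, while every intervention that sets a proper subset of $\vec K$ according to $\vec k$ and freezes some of the remaining variables of $\mathcal V$ gives $Y=y$.*

**Proof.** Call an intervened variable *visible* if none of its proper descendants is intervened on. In a tree, the invisible variables can be dropped from an intervention without changing $Y$. In context $u$, the frozen variables that remain can then be dropped too, since none of their proper ancestors is intervened on.

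Consider the visible variables of the intervention in AC2(a). Let $\vec K$ be a minimal subset of them whose setting $\vec k$ in that intervention gives $Y\ne y$. The previous paragraph and minimality give the stated property.

If $\vec K$ missed $\vec X$, it would be a subset of $\vec W$. By visibility, it would contain no ancestor of a variable in $\vec X$. Setting $\vec K$ and freezing $\vec X$ would then give $Y\ne y$, contrary to AC2(b). ∎

**(a)** Take $X\in\vec K\cap\vec X$. By Lemma A.2, $X=x$ satisfies AC2 with $\vec W=\vec K-\{X\}$ and the values in $\vec k$. So AC3 forces $\vec X=\{X\}$. This way of obtaining a witness from a minimal intervention is the one behind Theorem 2.3 of Halpern (2015). For the original HP definition, causes are single conjuncts on all networks (Eiter and Lukasiewicz 2002a).

**(b)** By (a) and Theorem 5.4, it suffices to show that all variables are separated iff $N$ has the stated form.

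In a tree, two variables with a common ancestor lie on a common path. This gives SP1 and SP2. The child of a tributary has at least two parents, so if no other variable does, then SP3 holds too.

Conversely, suppose that some variable has two children. Then there are two distinct paths from it to some variable $J$ that share only their endpoints. At least one of them has an interior variable. Let $X$ be its last interior variable. The predecessor of $J$ on the other path is a tributary of any path to $Y$ that starts with the edge from $X$ to $J$, and it violates SP1.

Finally, suppose that $N$ is a tree with two variables that each have several parents. Then there are two such variables $B$ and $J$ with $B$ a proper ancestor of $J$. (If neither of the given two is an ancestor of the other, take $J$ to be the variable where their paths to $Y$ meet.) Let $X$ be a parent of $J$ that is not on the path from $B$. Then SP3 fails for $X$.

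**(c)** A standard tree has no leaks. It has no detours either, since DT1 forces $\beta$ to follow $\pi$ after $P$. So NESS causes are HP causes, by Theorem 4.2.

Conversely, by (a), an HP cause has the form $X=x$. Take $\vec K\ni X$ and $\vec k$ from Lemma A.2. The property in that lemma implies that every value in $\vec k$ differs from the actual one. Let $L$ be the set of proper descendants of members of $\vec K$, and let $D$ consist of $L$ and all ancestors of members of $\vec K$.

Each parent of a variable in $L$ is in $L\cup\vec K$ or outside $D$, and $L$ contains no input. Therefore, for every $D'\subseteq D$ and every context $u'$, the value $s_{D',u'}(Y)$ can be obtained in context $u$ by setting $\vec K$ to its value in $s_{D',u'}$ and freezing everything outside $\vec K\cup(L\cap D')$.

The members of $\vec K$ have disjoint ancestor sets, so by fullness some context gives $\vec K=\vec k$. Hence $D$ is a failure set. Since the variables are binary, each member of $\vec K$ always has either its actual value or its value in $\vec k$. By Lemma A.2, a subset of $D$ can be a failure set only if it lets all of $\vec K$ deviate. So a minimal failure set inside $D$ contains $X$, and $X=x$ is a NESS cause with respect to all contexts. ∎
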